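# A SHORT PROOF OF THE STABILITY OF THE TURNPIKE PHENOMENON FOR DISCRETE-TIME PROBLEMS WITH A LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zaslavski's theorem on the stability of the turnpike phenomenon for discrete disperse dynamical systems. The state space is a metric space whose closed balls are compact. The transition mapping has a closed graph and a continuous coercive Lyapunov function, and every two-sided trajectory on which this function is constant is assumed to lie in the global attractor. Under Zaslavski's two comparison assumptions on the optimal values, we show that nearly optimal trajectories of slightly perturbed problems, with initial states in a given ball, stay near one level set of the attractor outside two end intervals of bounded length. The comparison assumptions are needed only for the class of perturbations under consideration.

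2020 *Mathematics Subject Classification.* 37B25, 49J53, 93D30.

*Key words and phrases.* Global attractor, invariance principle, Lyapunov function, set-valued mapping, turnpike.

## 1. Introduction

Discrete disperse dynamical systems were introduced by Rubinov [7] as an abstraction of growth models of von Neumann–Gale type [5]. The turnpike phenomenon is the tendency of optimal paths to spend most of a long planning period near a distinguished set [6]. For disperse systems with a Lyapunov function it was studied by Zaslavski, first on compact spaces (see [9] and the bibliography of [10]) and then on spaces with compact balls [10]. The main result of the latter paper, Theorem 9.2, says that under the assumptions recalled in Sections 2 and 3 the phenomenon survives small perturbations of the mapping and of the objective function.

The proof in [10], the only one known to us, has three stages. A weak turnpike theorem is obtained by dividing the time interval according to the decrease of the objective function (Sections 6–8). Uniform estimates are then proved for trajectories with both ends near the attractor (Section 10). Finally, these results are joined with the comparison assumptions through a hierarchy of constants (Section 11).

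Here we pass to the limit at the outset. Given a sequence of counterexamples, the limit of their initial segments determines a level $c$ of the Lyapunov function. We then take the limit around times at which the counterexamples are far from that level of the attractor. Optimality forces the Lyapunov function to equal $c$ along the whole limit trajectory, which gives a contradiction. No weak turnpike theorem or intermediate uniform estimate is needed. The same argument covers the middle of the time interval, its two ends, and the assertion about a single turnpike point.

The ingredients are known. Limits of shifted approximate trajectories are used throughout [10] and are standard in perturbation theory [1, 2, 3]. Lemma 4.2 is essentially [10, Proposition 10.1], a form of LaSalle's invariance principle [4, 8], and that principle also suggests stating the conclusion in terms of level sets. The comparison of optimal values in Lemma 4.3 and the prolongation of trajectories in Step 4 are adapted from Sections 11 and 10 of [10]. Our contribution is the shorter argument in Section 5. Everything it uses is proved below.

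## 2. Preliminaries

We work in the setting of [10]. Let $(X,\rho)$ be a metric space, put $B(x,r)=\{y\in X:\rho(x,y)\le r\}$, and fix $\theta\in X$. Give $X\times X$ the metric
$$\rho_1((x_1,x_2),(y_1,y_2))=\rho(x_1,y_1)+\rho(x_2,y_2).$$
Let $\mathcal A\subset X\times X$ be nonempty and closed.

For $\mathcal B\subset X\times X$, a *$\mathcal B$-trajectory* is a sequence $\{x_t\}_{t\in I}$, indexed by an interval $I$ of integers, such that $(x_t,x_{t+1})\in\mathcal B$ whenever $t,t+1\in I$. A *trajectory* means an $\mathcal A$-trajectory.

The following assumptions are in force throughout.

**(A1)** Every ball $B(\theta,r)$ is compact.

**(A2)** The function $\widehat\phi:X\to\mathbb R$ tends to $\infty$ as $\rho(x,\theta)\to\infty$. The function $\phi:X\to\mathbb R$ is continuous, $\phi\ge\widehat\phi$, and $\phi(y)\le\phi(x)$ for all $(x,y)\in\mathcal A$.

**(A3)** There is a trajectory $\{x_t\}_{t=0}^\infty$.

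The *global attractor* $\Omega$ consists of the points $z$ such that, for every $\epsilon>0$, some trajectory $\{x_t\}_{t=0}^\infty$ satisfies $\liminf_{t\to\infty}\rho(z,x_t)\le\epsilon$. It is closed by the triangle inequality. Put
$$\Omega_c=\{z\in\Omega:\phi(z)=c\}.$$

By (A1) and (A2), the sublevel sets of $\phi$ are compact. Hence every trajectory $\{x_t\}_{t=0}^\infty$ lies in a compact set, and the nonincreasing sequence $\phi(x_t)$ converges. Such a trajectory has cluster points, and they belong to $\Omega$ by definition.

The last standing assumption is property (1) of [10, Theorem 2.5], which is assumed in [10] from that theorem onward.

**(A4)** Every trajectory $\{x_t\}_{t\in\mathbb Z}$ along which $\phi$ is constant lies in $\Omega$.

The next property is assumed only where it is mentioned.

**(P1)** The restriction of $\phi$ to $\Omega$ is injective.

We now describe the perturbations. Let $\mathcal L$ be the set of functions $\psi:X\to\mathbb R$ with $\psi\ge\widehat\phi$, with the topology of uniform convergence on balls. A base of neighborhoods of $\phi$ is formed by the sets
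$$\mathcal U_k=\{\psi\in\mathcal L:\ |\psi-\phi|\le 1/k\text{ on }B(\theta,k)\},\qquad k=1,2,\dots.$$

Let $\mathfrak M$ be the set of pairs $(\mathcal B,\psi)$ such that $\emptyset\ne\mathcal B\subset X\times X$, $\psi\in\mathcal L$, and $\psi(y)\le\psi(x)$ for all $(x,y)\in\mathcal B$. For such a pair and an integer $T\ge1$, the optimal value is
$$\sigma_T(z)=\sup\{\psi(z_T):\ \{z_t\}_{t=0}^T\text{ is a }\mathcal B\text{-trajectory},\ z_0=z\},$$
where $\sup\emptyset=-\infty$. The pair will be clear from the context. By concatenation, every $\mathcal B$-trajectory $\{x_t\}_{t=0}^T$ satisfies
$$\sigma_T(x_0)\ge\sigma_{T-s}(x_s),\qquad 0\le s<T.\tag{2.1}$$

For $\mathfrak N\subset\mathfrak M$, let $\mathfrak N(M_0,\delta,\mathcal U)$ be the set of pairs $(\mathcal B,\psi)\in\mathfrak N$ such that $\psi\in\mathcal U$ and
$$\rho_1((x,y),\mathcal A)\le\delta\quad\text{for all }(x,y)\in\mathcal B\text{ with }x,y\in B(\theta,M_0).$$
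Write $\mathfrak N_k=\mathfrak N(k,1/k,\mathcal U_k)$. These classes decrease with $k$. If $M_0,\delta>0$ and $\mathcal U$ is a neighborhood of $\phi$, then $\mathfrak N_k\subset\mathfrak N(M_0,\delta,\mathcal U)$ for all large $k$.

## 3. Stability of the turnpike phenomenon

Fix a class $\mathfrak N\subset\mathfrak M$. For $\mathfrak N=\mathfrak M$, the following are the assumptions of the same names in [10, Section 9].

**(C1)** For all $M,\epsilon>0$ there are $\delta>0$, $M_0>M$, $\epsilon_0\in[0,\epsilon]$ and a neighborhood $\mathcal U$ of $\phi$ with the following property. For every $z\in B(\theta,M)$ with $\rho(z,\Omega)\le\delta$ there are $\xi_1,\xi_2\in\Omega\cap B(z,\epsilon)$ such that
$$\sigma_T(\xi_1)-\epsilon_0\le\sigma_T(z)\le\sigma_T(\xi_2)+\epsilon_0$$
for all $T\ge1$ and all pairs in $\mathfrak N(M_0,\delta,\mathcal U)$.

**(C2)** For all $M,\epsilon>0$ there are $\delta>0$, $M_0>M$ and a neighborhood $\mathcal U$ of $\phi$ with the following property. If $\xi_1,\xi_2\in\Omega\cap B(\theta,M)$ and $\phi(\xi_1)\le\phi(\xi_2)-\epsilon$, then
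$$\max\{\psi(\xi_1),\sigma_{T_2}(\xi_1)\}+\delta\le\sigma_{T_1}(\xi_2)$$
for all $T_1,T_2\ge1$ and all $(\mathcal B,\psi)\in\mathfrak N(M_0,\delta,\mathcal U)$.

**Theorem 3.1.** *Suppose that (A1)–(A4) hold and that $\mathfrak N\subset\mathfrak M$ satisfies (C1) and (C2). Given $\epsilon,M>0$, there are a natural number $L$, numbers $M_0>M$ and $\delta\in(0,\epsilon)$, and a neighborhood $\mathcal U$ of $\phi$ in $\mathcal L$ for which the following holds.*

*Let $T\ge2L$, let $(\mathcal B,\psi)\in\mathfrak N(M_0,\delta,\mathcal U)$, and let $\{x_t\}_{t=0}^T$ be a $\mathcal B$-trajectory with*
$$\rho(x_0,\theta)\le M,\qquad \psi(x_T)\ge\sigma_T(x_0)-\delta.\tag{3.1}$$
*Put*
$$\tau_1=\begin{cases}0&\text{if }\rho(x_0,\Omega)\le\delta,\\ L&\text{otherwise,}\end{cases}\qquad
\tau_2=\begin{cases}T&\text{if }\rho(x_T,\Omega)\le\delta,\\ T-L&\text{otherwise.}\end{cases}\tag{3.2}$$
*Then there is $c\in\phi(\Omega)$ such that*
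$$\rho(x_t,\Omega_c)\le\epsilon,\qquad t=\tau_1,\dots,\tau_2.\tag{3.3}$$

Inequality (3.3) gives $\rho(x_t,\Omega)\le\epsilon$ for these $t$. Under (P1), the set $\Omega_c$ is a single point $w$, and (3.3) reads $\rho(x_t,w)\le\epsilon$. Thus the case $\mathfrak N=\mathfrak M$ contains all of [10, Theorem 9.2], including its final assertion about $\tau_1$ and $\tau_2$. The monotonicity of $\psi$ along trajectories, listed there as a condition, is automatic for pairs in $\mathfrak M$. Section 6 explains why we allow smaller classes $\mathfrak N$.

## 4. Auxiliary results for Theorem 3.1

**Lemma 4.1.** *Let $K\subset X$ be compact. For infinitely many natural numbers $k$, let $\{y^k_t\}_{t\in I_k}\subset K$, where $I_k$ is an interval of integers containing $0$. Suppose that $\rho_1((y^k_t,y^k_{t+1}),\mathcal A)\le1/k$ whenever $t,t+1\in I_k$. Then, along a subsequence, the ends of $I_k$ converge in $\mathbb Z\cup\{\pm\infty\}$ to the ends of an interval $I$, and $y^k_t\to y_t$ for every $t\in I$, where $\{y_t\}_{t\in I}$ is a trajectory.*

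*Proof.* Choose a subsequence along which both ends converge. Each $t\in I$ then belongs to $I_k$ for all large $k$, and a diagonal argument in $K$ gives the limits $y_t$. They form a trajectory because $\mathcal A$ is closed. $\square$

**Lemma 4.2.** *For every $z\in\Omega$ there is a trajectory $\{y_t\}_{t\in\mathbb Z}$ with $y_0=z$ along which $\phi$ is constant.*

*Proof.* For each $k\ge1$, some trajectory $\{x_t\}_{t=0}^\infty$ visits $B(z,1/k)$ infinitely often. Since $\phi(x_t)$ converges, moving the origin of time to a sufficiently late visit gives a trajectory $\{y^k_t\}_{t\ge-k}$ with
$$\rho(y^k_0,z)\le1/k,\qquad|\phi(y^k_t)-\phi(y^k_0)|\le1/k\quad(t\ge-k).$$
As $\phi(y^k_0)\to\phi(z)$, all these trajectories lie in one sublevel set of $\phi$. The limit given by Lemma 4.1 has the required properties. $\square$

The next lemma is the only place where the proof uses (C1) and (C2).

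**Lemma 4.3.** *Suppose that $\mathfrak N$ satisfies (C1) and (C2). Let $p,q\in\Omega$ and $\phi(q)<\phi(p)$. Then there are $r>0$ and $k_0$ such that*
$$\sigma_T(z)\ge\phi(q)+r$$
*for all $z\in B(p,r)$, all $T\ge1$ and all pairs in $\mathfrak N_{k_0}$.*

*Proof.* Put $d=(\phi(p)-\phi(q))/2$ and choose $R$ with $B(p,1)\cup\{q\}\subset B(\theta,R)$. Let $\gamma$ be the number $\delta$ given by (C2) for $(M,\epsilon)=(R,d)$. Choose $0<\eta<\min\{1/2,\gamma/3\}$ so that $\phi\ge\phi(q)+d$ on $B(p,2\eta)$. Let $r\in(0,\eta]$ be at most the number $\delta$ given by (C1) for $(M,\epsilon)=(R,\eta)$. Take $k_0\ge\max\{R,1/\eta\}$ so large that both assumptions, with these parameters, apply to every pair in $\mathfrak N_{k_0}$.

Let $z\in B(p,r)$, and let $\xi\in\Omega\cap B(z,\eta)$ be the point $\xi_1$ given by (C1). Then $\xi\in B(p,2\eta)$, so (C2) applies to the points $q$ and $\xi$. Therefore
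$$\sigma_T(z)\ge\sigma_T(\xi)-\eta\ge\psi(q)+\gamma-\eta\ge\phi(q)+\gamma-2\eta\ge\phi(q)+r.\qquad\square$$

## 5. Proof of Theorem 3.1

Suppose that the theorem fails for some $\epsilon,M>0$. Then for every integer $k>\max\{M,1/\epsilon\}$ the choice
$$L=M_0=k,\qquad\delta=1/k,\qquad\mathcal U=\mathcal U_k$$
admits a counterexample. It consists of $T_k\ge2k$, a pair $(\mathcal B_k,\psi_k)\in\mathfrak N_k$, and a $\mathcal B_k$-trajectory $\{x^k_t\}_{t=0}^{T_k}$ that satisfies (3.1) but violates (3.3) for every $c\in\phi(\Omega)$. Denote its times (3.2) by $\tau^k_1,\tau^k_2$. We pass to subsequences without changing notation.

We have
$$\widehat\phi(x^k_t)\le\psi_k(x^k_t)\le\psi_k(x^k_0)\le1+\max_{B(\theta,M)}\phi,$$
so all the points $x^k_t$ lie in one compact ball $K$. After discarding finitely many $k$, we have $K\subset B(\theta,k)$. Hence
$$\rho_1((x^k_t,x^k_{t+1}),\mathcal A)\le1/k\quad(0\le t<T_k),\qquad|\psi_k-\phi|\le1/k\ \text{ on }K.\tag{5.1}$$
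Since $\psi_k$ does not increase along $x^k$, it follows that
$$\phi(x^k_t)\le\phi(x^k_s)+2/k,\qquad0\le s\le t\le T_k.\tag{5.2}$$

*Step 1: choice of the level.* By Lemma 4.1, we may assume that $x^k_t\to u_t$ for every $t\ge0$, where $\{u_t\}_{t=0}^\infty$ is a trajectory. We may also assume that one of the following holds for all $k$.

(a) $\tau^k_1=0$. Then $\rho(x^k_0,\Omega)\le1/k$, and we put $p=u_0$.

(b) $\tau^k_1=k$. Then we let $p$ be a cluster point of $\{u_t\}$.

In both cases $p\in\Omega$. Put $c=\phi(p)$.

*Step 2: the limit around the bad times.* Since (3.3) fails for this $c$, there are integers $t_k\in[\tau^k_1,\tau^k_2]$ with $\rho(x^k_{t_k},\Omega_c)>\epsilon$. Apply Lemma 4.1 to
$$y^k_t=x^k_{t_k+t},\qquad-t_k\le t\le T_k-t_k.$$
We obtain a trajectory $\{y_t\}_{t\in I}$ with
$$\rho(y_0,\Omega_c)\ge\epsilon.\tag{5.3}$$

If $I$ has a finite left end, then $t_k$ is bounded. Hence $\tau^k_1=0$ for large $k$, and $\rho(x^k_0,\Omega)\to0$. Likewise, if $I$ has a finite right end, then $T_k-t_k$ is bounded. Hence $\tau^k_2=T_k$ for large $k$, and $\rho(x^k_{T_k},\Omega)\to0$. As $\Omega$ is closed, *the first and last points of $y$, when they exist, belong to $\Omega$.*

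*Step 3: $\phi$ equals $c$ along $y$.* First, $\phi(y_t)\le c$ for all $t\in I$. In case (a) this follows from (5.2) with $s=0$. In case (b) we have $t_k\to\infty$, so (5.2) gives $\phi(y_t)\le\phi(u_s)$ for every $s\ge0$, and hence $\phi(y_t)\le\phi(p)$.

Let $q$ be the last point of $y$ if there is one, and a cluster point of $y_t$ as $t\to+\infty$ otherwise. Then $q\in\Omega$ and
$$\phi(q)\le\phi(y_t)\le c,\qquad t\in I.$$

Suppose that $\phi(q)<c=\phi(p)$. Take $r$ and $k_0$ from Lemma 4.3, and fix $s$ with $\rho(u_s,p)<r$. For large $k$ we have $k\ge k_0$, $s<T_k$ and $x^k_s\in B(p,r)$. By (3.1), (2.1) and Lemma 4.3, applied to the pair $(\mathcal B_k,\psi_k)$, every $t\in\{0,\dots,T_k\}$ then satisfies
$$\psi_k(x^k_t)\ge\psi_k(x^k_{T_k})\ge\sigma_{T_k}(x^k_0)-\frac1k\ge\sigma_{T_k-s}(x^k_s)-\frac1k\ge\phi(q)+r-\frac1k.$$
Using (5.1) and letting $k\to\infty$, we get $\phi(y_t)\ge\phi(q)+r$ for all $t\in I$. This is impossible, because $q$ lies in the closure of $\{y_t:t\in I\}$. Thus $\phi(q)=c$, and $\phi(y_t)=c$ for all $t\in I$.

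*Step 4: conclusion.* At each finite end of $I$, the point of $y$ lies in $\Omega$ by Step 2. Prolong $y$ there by the corresponding half of the trajectory that Lemma 4.2 gives through this point. The result is a trajectory indexed by $\mathbb Z$ along which $\phi=c$. By (A4), $y_0\in\Omega_c$. This contradicts (5.3) and proves Theorem 3.1. $\square$

## 6. Remarks on the assumptions

**Remark 6.1.** For $\mathfrak N=\mathfrak M$, assumption (C2) taken literally forces $\phi$ to be constant on $\Omega$. Indeed, let $\xi_1,\xi_2\in\Omega$ with $\phi(\xi_1)<\phi(\xi_2)$. By Lemma 4.2 there is $y$ with $(\xi_1,y)\in\mathcal A$. The pair $(\{(\xi_1,y)\},\phi)$ belongs to every class $\mathfrak M_k$ and has $\sigma_1(\xi_2)=-\infty$, which violates (C2).

The proof above makes no use of this degeneracy. Allowing a subclass $\mathfrak N$ lets the theorem cover attractors that meet many levels of $\phi$, as in the following example.

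**Example 6.2.** Let $X=\mathbb R^n_+$ with the $\ell^1$ metric, $\theta=0$, and $\phi(x)=\widehat\phi(x)=\|x\|_1$. For a column-stochastic matrix $Q$, put
$$\mathcal B_Q=\{(x,y)\in X\times X:\ y\le Qx\},$$
with the coordinatewise order. Let $\mathcal A=\mathcal B_P$, where $P$ is column-stochastic with positive entries, and let $\mathfrak N$ consist of all pairs $(\mathcal B_Q,\phi)$. Assumptions (A1)–(A3) clearly hold.

A two-sided trajectory with constant $\phi$ is bounded and satisfies $x_t=P^mx_{t-m}$ for all $m\ge1$. By the Perron–Frobenius theorem it lies on the ray of nonnegative fixed vectors of $P$. This ray is contained in $\Omega$, and by Lemma 4.2 it equals $\Omega$. Thus (A4) and (P1) hold, and $\phi(\Omega)=[0,\infty)$.

Every pair in $\mathfrak N$ has $\sigma_T(z)=\phi(z)$. Hence (C2) holds with $\delta=\epsilon$, and (C1) holds with $\delta=\epsilon_0=\epsilon$ and $\xi_1=\xi_2$ a point of $\Omega$ nearest to $z$.
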